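# LOWER BOUNDS FOR REAL MATCHING PRECONDITIONERS IN OPTIMAL CONTROL OF THE HELMHOLTZ EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the imaginary shift used to precondition Helmholtz optimal control problems can be replaced by a real sparse matrix. We consider distributed control and observation, a constant wavenumber $\kappa$, and a regularization parameter $\beta$ with $\kappa^{-4}\ll\beta\ll\kappa^{-2}$. In two and three dimensions, on meshes with $\kappa^2h\le 1$, the answer is negative for every real correction whose norm is at most that of the shift. The correction may be nonsymmetric, spatially varying and tuned to all parameters. Unless it couples nodes a distance of order $\beta^{1/4}$ apart, which is an unbounded number of wavelengths, arbitrarily many eigenvalues of the preconditioned Schur complement become arbitrarily large. In two dimensions this distance is sharp: on an annulus we construct a robust real correction of that range. In one dimension a nearest-neighbor correction suffices. For arbitrary real factors with a constant stencil of range $r\in[\kappa^{-1},\kappa\sqrt\beta]$ on an infinite two- or three-dimensional grid, we show that the optimal condition number has order $\kappa\sqrt\beta/r$.

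## 1. Introduction and Motivation.

This paper studies a limitation of block preconditioners for the Karush–Kuhn–Tucker (KKT) systems of Helmholtz optimal control. When the control and the observations occupy the whole domain, the KKT matrix and its preconditioner are

$$
\mathcal A=\begin{pmatrix}\mathbf M&0&\mathbf K^*\\0&\beta\mathbf M&\mathbf M\\ \mathbf K&\mathbf M&0\end{pmatrix}
\qquad\text{and}\qquad
\mathcal P=\begin{pmatrix}\mathbf M&0&0\\0&\beta\mathbf M&0\\0&0&\mathbf Q\mathbf M^{-1}\mathbf Q^*\end{pmatrix}.
$$

Here $\mathbf K$ discretizes $-\Delta-\kappa^2$, $\mathbf M$ is the mass matrix, and $\mathbf Q$ is an invertible $m\times m$ matrix. The block $\widehat{\mathbf S}=\mathbf Q\mathbf M^{-1}\mathbf Q^*$ approximates the Schur complement $\mathbf S=\mathbf K\mathbf M^{-1}\mathbf K^*+\beta^{-1}\mathbf M$. If $\sigma_1\ge\dots\ge\sigma_m$ are the eigenvalues of $\widehat{\mathbf S}^{-1}\mathbf S$, then those of $\mathcal P^{-1}\mathcal A$ are $1$ and $\frac12(1\pm\sqrt{1+4\sigma_j})$; see [12]. We call a family of factors *robust* if the condition number $\sigma_1/\sigma_m$ is bounded.

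For the Poisson equation, the real factor $\mathbf K+\beta^{-1/2}\mathbf M$ is robust [11]. Kouri, Ridzal and Tuminaro [5, Remark 4.10] point out that this choice does not carry over to the Helmholtz equation. They instead analyze the factor $\mathbf K-\imath\beta^{-1/2}\mathbf M$ of [2], and they note that it requires complex arithmetic even when $\mathbf K$ is real. We investigate whether a better real factor can remove this drawback.

A matrix has *range* $r$ if its $(i,j)$ entry vanishes whenever nodes $i$ and $j$ are more than $r$ apart. We treat two classes of factors:

- *Constant stencils*: On a uniform grid, $\mathbf Q$ is any real translation-invariant matrix of range $r$.
- *Real matching factors*: On a general mesh, $\mathbf Q=\mathbf K+\mathbf N$, where $\mathbf N$ is any real matrix of range $r$ with
$$\|\mathbf M^{-1/2}\mathbf N\mathbf M^{-1/2}\|_2\le\beta^{-1/2}.\tag{1.1}$$

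Condition (1.1) says that $\mathbf N\mathbf M^{-1}\mathbf N^*\preceq\beta^{-1}\mathbf M$. The matching strategy of [10, 11] aims for equality here.

We prove three results. First, in dimensions $d=2,3$, the best constant stencil of range $r\in[\kappa^{-1},\kappa\sqrt\beta]$ has a condition number of order $\kappa\sqrt\beta/r$. Second, for $d=2,3$, $r\ge\kappa^{-1}$ and sufficiently fine meshes, every real matching factor satisfies

$$
\sigma_j\ \ge\ c\,\min\Big\{\big(\beta^{1/4}/r\big)^{1/5},\ \big(j^{1/d}\kappa\sqrt\beta\big)^{-1/2}\Big\}.\tag{1.2}
$$

This is our main result. For $\kappa^{-4}\ll\beta\ll\kappa^{-2}$, it shows that robustness requires $r\ge c\beta^{1/4}$. Third, the range $\beta^{1/4}$ suffices on an annulus with Dirichlet conditions. It is shorter, by the factor $\kappa\beta^{1/4}$, than the range that constant stencils need.

The obstruction comes from time reversal. An imaginary shift damps waves traveling in every direction. A real correction that damps a wave must amplify its complex conjugate, which travels the opposite way. For $d\ge2$ the sphere of directions is connected, so some direction is neither damped nor amplified. A variable correction can try to block that direction by scattering, or by mixing damped and amplified rays. Most of our work goes into showing that neither remedy succeeds when $r\ll\beta^{1/4}$.

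We next place these results among earlier ones. The papers [2, 5, 10, 11] analyze particular factors. The real preconditioners for time-harmonic parabolic control in [6] rely on a definite stiffness matrix. One may also work with an unfactored fourth-order operator, as in [8], or write the complex factor as a real matrix of twice the size. Our bounds do not concern those approaches. In spectral theory, the closest results are Bethe–Sommerfeld theorems [1, 9], which exclude high-energy gaps for a fixed periodic self-adjoint perturbation of the Laplacian. Our perturbation need not be periodic or self-adjoint, and it is chosen after the energy. We know of no earlier lower bound covering all real matching factors. Our proofs borrow the use of damped and amplified wave packets as approximate null vectors [3], the principle behind velocity averaging [4], and the first instability interval of the Mathieu equation [7].

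Sections 2 and 3 fix the notation and the discretization. Section 4 contains the lower bounds, and Section 5 constructs robust real factors. Section 6 lists the questions that remain open.

## 2. Notation.

The set $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded Lipschitz domain. Its boundary consists of Neumann, impedance and Dirichlet parts $\Gamma_1,\Gamma_2,\Gamma_3$, any of which may be empty. The space $U$ consists of the functions in $H^1(\Omega)$ that vanish on $\Gamma_3$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and we set
$$\varepsilon=\beta^{-1/2}.$$
Positive constants $c$ and $C$ may depend on $d$, the domain and the constant $C_I$ below, but not on $\kappa,\beta,h,r$ or $j$. The relation $f\asymp g$ means $cg\le f\le Cg$.

## 3. Optimal Control of the Helmholtz Equation.

For a constant $\kappa>0$ and a target $w$, we minimize $\frac12\|u-w\|^2+\frac\beta2\|z\|^2$ over $u\in U$ and $z\in L^2(\Omega)$, subject to

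$$
a(u,v):=(\nabla u,\nabla v)-\kappa^2(u,v)-\imath\kappa\int_{\Gamma_2}u\bar v=-(z,v)\qquad\forall\,v\in U.
$$

This is an undamped instance of the idealized case of [5]. The problem is real when $\Gamma_2=\emptyset$.

### 3.1. Discretization.

Let $U_h\subset U$ have a real basis $\varphi_1,\dots,\varphi_m$, with $\varphi_i$ supported within distance $h$ of a node $x_i$. Set $\mathbf K_{ij}=a(\varphi_j,\varphi_i)$ and $\mathbf M_{ij}=(\varphi_j,\varphi_i)$. We denote by $K_h$ and $Q_h$ the operators on $(U_h,\|\cdot\|)$ with matrices $\mathbf M^{-1}\mathbf K$ and $\mathbf M^{-1}\mathbf Q$, and by $P_h$ the $L^2$ projection onto $U_h$.

**Assumption 3.1** (Resolution). *We have $\kappa\ge1$ and $\kappa^2h\le1$. There are bounded real functions $\varphi_i^*$ on $\Omega$, supported within distance $h$ of $x_i$, with $(\varphi_j,\varphi_i^*)=\delta_{ij}$. The projection $I_hu=\sum_i(u,\varphi_i^*)\varphi_i$ has $L^2$ norm at most $C_I$ and satisfies*
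$$\|u-I_hu\|+h\|\nabla(u-I_hu)\|\le C_Ih^2\|u\|_{H^2}\qquad\forall\,u\in U\cap H^2(\Omega).$$

Such projections exist for lowest-order Lagrange elements on shape-regular quasi-uniform meshes, including smoothly mapped ones. One takes elementwise dual basis functions, in the manner of [13].

**Lemma 3.2.** *Let Assumption 3.1 hold. Let $\mathbf Q=\mathbf K+\mathbf N$ with $\mathbf N_{ij}=(\mathcal N\varphi_j,\varphi_i)$, where $\mathcal N$ is an operator on $L^2(\Omega)$ of norm at most $\kappa^2$. Set $\mathcal T=-\Delta-\kappa^2+\mathcal N$, and let $R_h$ be the Galerkin projection for the form $a(\cdot,\cdot)+2\kappa^2(\cdot,\cdot)$. If $u\in U\cap H^2(\Omega)$ satisfies the boundary conditions of $a$, then*
$$\kappa^2\|u-R_hu\|+\|Q_hR_hu-P_h\mathcal Tu\|\le C\kappa^{-1}\|u\|_{H^2}.\tag{3.1}$$
*The same holds with $a$, $\mathcal N$ and $Q_h$ replaced by their adjoints.*

*Proof.* The form defining $R_h$ is coercive in the norm $(\|\nabla u\|^2+\kappa^2\|u\|^2)^{1/2}$. By the trace inequality, it is also bounded in this norm, uniformly in $\kappa$. Céa's lemma gives $\kappa\|u-R_hu\|\le Ch\|u\|_{H^2}$. Galerkin orthogonality gives
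$$Q_hR_hu-P_h\mathcal Tu=P_h(2\kappa^2-\mathcal N)(u-R_hu).$$
Now use $h\le\kappa^{-2}$. The adjoint case is identical. □

## 4. Lower Bounds for Real Factors.

The numbers $\sigma_j$ are the min-max values of the quotient

$$\frac{\|K_h^*v\|^2+\varepsilon^2\|v\|^2}{\|Q_h^*v\|^2},\qquad v\in U_h\setminus\{0\}.\tag{4.1}$$

Let $s_1\le\dots\le s_m$ be the singular values of $Q_h$, which are also those of $Q_h^*$. For a matching factor, $\|Q_h-K_h\|\le\varepsilon$. The triangle inequality and the min-max principle then give

$$\sigma_j\ge\max\{\tfrac12,\ \varepsilon^2/s_j^2\}\qquad\text{and}\qquad\sigma_1\le2+3\varepsilon^2/s_1^2.\tag{4.2}$$

We begin with constant stencils, where the obstruction is easiest to see and (1.1) is not needed.

### 4.1. Constant Stencils.

In this subsection only, we use Q1 elements on the infinite grid $h\mathbb Z^d$ and drop Assumption 3.1. The symbol of $\mathbf M^{-1}\mathbf K$ is
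$$\lambda(\xi)=\sum_{i=1}^d\frac6{h^2}\,\frac{1-\cos h\xi_i}{2+\cos h\xi_i}-\kappa^2 .$$
The symbol $q$ of a real stencil of range $r$ is a trigonometric polynomial with frequencies in the ball of radius $r$, and $q(-\xi)=\overline{q(\xi)}$. The mass symbol lies between $3^{-d}h^d$ and $h^d$. Hence the condition number of $\widehat{\mathbf S}^{-1}\mathbf S$ is comparable to the ratio of the extreme values of $|q|^2/(\varepsilon+|\lambda|)^2$.

**Proposition 4.1.** *Let $d\in\{2,3\}$, $\kappa h\le1/7$ and $\kappa^{-1}\le r\le\kappa\sqrt\beta$. The infimum of the condition number over all real constant stencils of range $r$ is comparable to $\kappa\sqrt\beta/r$.*

*Proof.* The function $\lambda+\kappa^2$ is nonnegative and has a uniformly bounded Hessian. Therefore
$$|\lambda(\xi+\eta)-\lambda(\xi)|\le C\big(\kappa+|\lambda(\xi)|^{1/2}\big)|\eta|+C|\eta|^2.\tag{4.3}$$
For a unit vector $\omega$ and $0<t\le1/h$, the derivative of $\lambda(t\omega)$ is comparable to $t$. The first zero $\xi_\omega$ of $\lambda$ on this ray is thus continuous and odd in $\omega$, with $|\xi_\omega|\asymp\kappa$. Moreover, $|\lambda(\xi_\omega+t\omega)|\asymp\kappa|t|$ for $|t|\le c\kappa$.

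For the lower bound, scale $q$ so that $\varepsilon+|\lambda|\le|q|\le D(\varepsilon+|\lambda|)$, with $D\ge1$ minimal. Let $g_\omega(t)=q(\xi_\omega+t\omega)$. Since $g_{-\omega}=\overline{g_\omega}$, the continuous function $\operatorname{Im}(g_\omega'(0)/g_\omega(0))$ is odd in $\omega$. It vanishes at some $\omega$, because $d\ge2$. Fix this direction and write $g=g_\omega$.

The frequencies of $g$ lie in $[-r,r]$, so $g=g*r\psi(r\,\cdot)$ for a fixed Schwartz function $\psi$. By (4.3), $|g(t)|\le CD(\varepsilon+\kappa|t|+t^2)$. Differentiating the convolution gives
$$|g''(t)|\le CDr^2(\varepsilon+\kappa/r+r^{-2})\le CD\kappa r\qquad\text{for }|t|\le1/r .$$
Put $t_1=c_1/(Dr)$ with $c_1$ small, and let $\ell(t)=g(0)+g'(0)t$. On $[-t_1,t_1]$ we have $|g(t)|\ge c\kappa|t|$, and hence $|g-\ell|\le|g|/2$. The real affine function $\ell/g(0)$ equals $1$ at the origin and has no zero on this interval. Its value at $t_1$ therefore lies in $(0,2)$. It follows that
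$$c\kappa t_1\le|\ell(t_1)|\le2|g(0)|\le2D\varepsilon,$$
that is, $D^2\ge c\kappa/(\varepsilon r)$.

For the upper bound, set $\mu=\kappa/r\in[\varepsilon,\kappa^2]$. By (4.3),
$$\mu+|\lambda(\xi+\eta)|\le C(\mu+|\lambda(\xi)|)(1+r|\eta|)^2.$$
Let $\Psi\ge0$ be an even Schwartz function of integral one whose Fourier transform is supported in the ball of radius $1/2$. Convolving $(\mu+|\lambda|)^{-1}$ with $r^d\Psi(r\,\cdot)$ gives a real even symbol $b\asymp(\mu+|\lambda|)^{-1}$ of range $r/2$. Let $\lambda_0$ be the symbol of $h^{-d}\mathbf K$, so that $|\lambda_0|\asymp|\lambda|$. Then $q=\varepsilon+\lambda_0^2b$ has range $r/2+2\sqrt d\,h\le r$, and
$$c\sqrt{\varepsilon/\mu}\,(\varepsilon+|\lambda|)\le q\le C(\varepsilon+|\lambda|).$$
The left inequality is immediate for $|\lambda|\ge\mu$, and otherwise it follows from the arithmetic-geometric mean inequality. The condition number is thus at most $C\mu/\varepsilon$. □

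### 4.2. Real Matching Factors.

We now allow arbitrary spatial variation. The following lemma, proved in Section 4.3, supplies approximate null vectors.

**Lemma 4.2.** *Let $d\in\{2,3\}$. There are $\tau_0>0$ and $C$, depending only on $d$, with the following property. Let $0<\tau\le\tau_0$ and $k\ge\tau^{-10}$. Let $\mathcal N$ be an operator on $L^2(\mathbb R^d)$ of norm at most one, with a bounded real kernel that vanishes for $|x-x'|>\tau^{10}$. Then every ball of radius $k\tau^{-4}$ contains the support of a nonzero $u\in H^2(\mathbb R^d)$ such that*
$$\|(-\Delta-k^2+\mathcal N)u\|\le C\tau\|u\|\qquad\text{or}\qquad\|(-\Delta-k^2+\mathcal N^*)u\|\le C\tau\|u\|.$$

**Proposition 4.3.** *Let $d\in\{2,3\}$, let Assumption 3.1 hold, and let $r\ge\kappa^{-1}$. Every invertible real matching factor of range $r$ satisfies (1.2) for $j=1,\dots,m$. The bound for $j=1$ also holds for the condition number $\sigma_1/\sigma_m$.*

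*Proof.* Let $\mathcal N$ have the kernel $\sum_{i,l}\varphi_i^*(x)\mathbf N_{il}\varphi_l^*(x')$, extended by zero. This kernel is real and vanishes for $|x-x'|>3r$. The Galerkin matrix of $\mathcal N$ is $\mathbf N$, and $\|\mathcal N\|\le\nu:=C_I^2\varepsilon$.

Choose $C_\Omega\ge1$ so that, for every $j$, the domain contains $2j$ disjoint balls of radius $2j^{-1/d}/C_\Omega$. Define
$$\tau=\max\Big\{(3r\sqrt\nu)^{1/10},\ (C_\Omega j^{1/d}\kappa/\nu)^{1/4}\Big\}.$$
We must show that $\sigma_j\ge c\tau^{-2}$. Since $\sigma_j\ge1/2$ and $\sigma_1/\sigma_m\ge1$, we may assume that $\tau$ is below any fixed constant. Then $k:=\kappa/\sqrt\nu\ge(r\sqrt\nu)^{-1}\ge\tau^{-10}$. In particular,
$$\nu\le\tau^{20}\kappa^2,\qquad\kappa\le\tau^4\nu,\qquad\kappa\ge\tau^{-4}.\tag{4.4}$$

Measure lengths in units of $\nu^{-1/2}$ and apply Lemma 4.2 to $\mathcal N/\nu$. In the original units, the balls of the lemma have radius $\kappa\tau^{-4}/\nu\le j^{-1/d}/C_\Omega$, and this radius exceeds $3r$. We obtain $2j$ functions with disjoint supports in $\Omega$, whose images also have disjoint supports. At least $j$ of them satisfy the same alternative of the lemma. Suppose it is the first. On the span of $j$ such functions,
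$$\|\mathcal Tu\|\le C\tau\nu\|u\|,\qquad\text{and hence}\qquad\|u\|_{H^2}\le C\kappa^2\|u\|.$$
By (3.1) and (4.4), $\|R_hu\|\ge\frac12\|u\|$ and $\|Q_hR_hu\|\le C(\tau\nu+\kappa)\|u\|\le C\tau\varepsilon\|u\|$. Therefore $s_j\le C\tau\varepsilon$. The second alternative gives the same conclusion through $Q_h^*$. Now (1.2) follows from (4.2).

Finally, let $v$ be the image under $I_h$ of a fixed nonzero function in $C_c^\infty(\Omega)$. Then $\operatorname{Re}a(v,v)\le(C-\kappa^2)\|v\|^2$, so $\|K_h^*v\|\ge2\varepsilon\|v\|$ by (4.4). The quotient (4.1) is at most $5$ at $v$, and thus $\sigma_m\le5$. □

**Remark 4.4** (Necessary Range). Suppose that $\kappa^2\beta\to0$ and $\kappa^4\beta\to\infty$. Proposition 4.3, applied with $\max\{r,\kappa^{-1}\}$, shows that a robust family must have $r\ge c\beta^{1/4}$. Deflating a bounded number of eigenvalues does not change this. For example, if $\beta=\kappa^{-3}$ and the range is one wavelength, then $\sigma_j\ge c\kappa^{1/20}$ for all $j\le\kappa^{2d/5}$. Multiplying the right side of (1.1) by a fixed constant affects only $c$, as one sees by rescaling $\beta$.

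**Remark 4.5** (The Parameter Window). Neither restriction on $\beta$ can be dropped. If $\kappa^4\beta\le1/4$, the real shift $\mathbf N=\varepsilon\mathbf M$ gives $s_1\ge\varepsilon/2$, and so $\sigma_1\le14$. If $\kappa^2\beta\ge1$ and the boundary absorbs enough that $\|K_h^{-1}\|\le C/\kappa$, then $\mathbf N=0$ is robust; cf. [5, Proposition 4.3].

### 4.3. Construction of Approximate Null Vectors.

We look for a ray segment on which damping and amplification nearly cancel and little scattering occurs. We then place a beam on that segment.

*Proof of Lemma 4.2.* Center the ball at the origin. Write $\mathcal H=-\Delta-k^2$, $\mathcal N_+=\mathcal N$ and $\mathcal N_-=\mathcal N^*$. We use the scales
$$\rho=\tau^{10},\quad\delta=\tau^{-1/2},\quad W=\tau^{-3/2},\quad L=k\tau^{-3/2},\quad\Lambda=k\tau^{-7/2},\quad\theta=\frac{\tau^{-9}}k,\quad Y=\theta\Lambda.$$
The beam will have width $\delta$, length $L$ and slope at most $2\theta$. Note that $\theta\le\tau$ and $\delta\ll W\ll Y\ll\Lambda$ for small $\tau$. All constants in this proof depend only on $d$.

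*Step 1: Replacing the operator by a potential.* For a unit vector $\omega$, set
$$e(x)=e^{\imath k\omega\cdot x}\qquad\text{and}\qquad V_\pm=\bar e\,\mathcal N_\pm e .$$
The hypotheses on $\mathcal N$ give, for every $x_0$ and every locally square-integrable $g$,
$$\|\mathcal N_\pm g\|_{L^2(B(x_0,\rho))}\le\|g\|_{L^2(B(x_0,2\rho))}.\tag{4.5}$$
Thus the mean of $|V_\pm|^2$ over every ball of radius $\rho$ is at most $C$.

Let $F\in C_c^1(\mathbb R^d)$. The function $\mathcal N_\pm(eF)-V_\pm eF$ is unchanged when $F$ is replaced by $F-F(x_0)$. By (4.5), its norm on $B(x_0,\rho)$ is at most $C\rho^{1+d/2}\sup_{B(x_0,2\rho)}|\nabla F|$. Squaring and integrating over $x_0$ yields
$$\|\mathcal N_\pm(eF)-V_\pm eF\|\le C\rho\,\Big\|\sup_{B(\cdot,2\rho)}|\nabla F|\Big\|.\tag{4.6}$$

Let $\psi_W$ be a standard nonnegative mollifier of radius $W$, and put $v_\pm=\psi_W*V_\pm$. Then
$$|v_\pm|\le C,\qquad|\nabla v_\pm|\le C/W,\qquad|v_--\overline{v_+}|\le C\rho/W.\tag{4.7}$$
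The first two bounds follow from the local bound on $V_\pm$. For the third, take $F=\psi_W(x-\cdot)$, so that $v_-(x)=(e,\mathcal N_+(eF))$ and $\overline{v_+(x)}=(e,V_+eF)$. Then use (4.6) and the Cauchy–Schwarz inequality on $B(x,2W)$.

*Step 2: Choosing a direction.* Write $x=s\omega+y$ with $y\perp\omega$, and consider the mean of $\operatorname{Im}v_+$ over the cylinder $\{|s|\le L/2,\ |y|\le Y\}$. This mean is continuous in $\omega$. Replacing $\omega$ by $-\omega$ preserves the cylinder and, because $\mathcal N$ is real, conjugates $v_+$. The mean is therefore odd in $\omega$. Since $d\ge2$, we can fix $\omega$ so that
$$\int_{|s|\le L/2}\int_{|y|\le Y}\operatorname{Im}v_+(s,y)\,dy\,ds=0.\tag{4.8}$$

*Step 3: Many lines contain a balanced segment.* Draw $y_0$ and $y_1$ independently and uniformly from the ball $B_Y\subset\omega^\perp$. Put $p=(y_1-y_0)/\Lambda$ and $y(s)=y_0+sp$, so that $|p|\le2\theta$. Define
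$$X(t)=\frac1L\int_{t-L/2}^{t+L/2}\operatorname{Im}v_+(s,y(s))\,ds .$$

For $|s|,|s'|\le L/2$, the linear map $(y_0,y_1)\mapsto(y(s),y(\Lambda+s'))$ differs from the identity by at most $L/\Lambda=\tau^2$ in the norm $\max\{|y_0|,|y_1|\}$. The image of $B_Y\times B_Y$ lies between the dilates of that set by $1-\tau^2$ and $1+\tau^2$. Hence the law of $(y(s),y(\Lambda+s'))$ is within $C\tau^2$, in total variation, of the law of $(y_0,y_1)$.

Make this replacement in the double integral for $\mathbb E[X(0)X(\Lambda)]$. The integral then factors, and the first factor vanishes by (4.8). Consequently,
$$|\mathbb E[X(0)X(\Lambda)]|\le C_1\tau^2$$
for some $C_1\ge1$. Let $P$ be the probability that $X(0)X(\Lambda)\le2C_1\tau^2$. Since $|X|\le C$, we have $C_1\tau^2\ge2C_1\tau^2(1-P)-CP$, and so $P\ge c\tau^2$. On this event, either $X$ changes sign or one of its two endpoint values is small. Thus, with $C_2=\sqrt{2C_1}$,
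$$\mathbb P\big(|X(t)|\le C_2\tau\text{ for some }t\in[0,\Lambda]\big)\ge c\tau^2.\tag{4.9}$$

*Step 4: Most lines scatter little.* Fix a nonzero smooth function $\phi$ supported in the unit ball of $\omega^\perp$. To each line attach the wave vector and transverse profile
$$\xi=\xi_1(1,p),\qquad\xi_1=\frac k{\sqrt{1+|p|^2}},\qquad\Phi(s,y)=\phi\Big(\frac{y-y(s)}\delta\Big).$$
Let $Z=\{|s|\le2\Lambda,\ |y|\le3Y\}$ and $\widetilde V_\pm=1_ZV_\pm-\psi_W*(1_ZV_\pm)$. On the part of the support of $\Phi$ where $-L/2\le s\le\Lambda+L/2$, we have $\widetilde V_\pm=V_\pm-v_\pm$. Define
$$q_\pm=\widetilde V_\pm e^{\imath\xi\cdot x}\Phi\qquad\text{and}\qquad g_\pm=(\mathcal H-\imath)^{-1}q_\pm\in H^2(\mathbb R^d).$$
We claim that
$$\mathbb E\|g_\pm\|^2\le C\tau^4k\,\delta^{d-1}.\tag{4.10}$$

We drop the signs while proving this. The pair $(y_0,p)$ has density at most $C(Y\theta)^{1-d}$. Plancherel's theorem, first in $y_0$ and then in $x$, gives
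$$\int_{\mathbb R^{d-1}}\|g\|^2dy_0=\iint|\widehat{\phi_\delta}(\eta)|^2\,\big|\widehat{\widetilde V}(\zeta)\big|^2\,G(\zeta+\xi+\eta_p)\,d\zeta\,d\eta,\tag{4.11}$$
where
$$\phi_\delta=\phi(\cdot/\delta),\qquad\eta_p=(-p\cdot\eta,\eta),\qquad G(\zeta)=\frac1{1+(|\zeta|^2-k^2)^2}.$$
The total mass of $|\widehat{\phi_\delta}|^2$ is $C\delta^{d-1}$. By rapid decay, its mass on $|\eta|>1$ is at most $C\tau^8\delta^{d-1}$. There we use $G\le1$.

Fix $|\eta|\le1$. Since $\eta_p\perp\xi$, the vector $\xi+\eta_p$ is within $C/k$ of $k\omega'$, where $\omega'$ is its direction. A shift of this size changes $G$ by a bounded factor. The slope of $\omega'$ is
$$p+\frac{\eta+(p\cdot\eta)p}{\xi_1-p\cdot\eta},$$
which differs from $p$ by $O(1/k)$ in $C^1$. As $k\theta\gg1$, the average of $G(\zeta+\xi+\eta_p)$ over $|p|\le2\theta$ is at most $C$ times the average of $G(\zeta+k\omega')$ over a spherical cap of radius $3\theta$.

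For $\zeta\ne0$, let $\alpha$ be the angle between $\omega'$ and $-\zeta$. For $\omega'$ uniform on the cap, $\alpha$ has density at most $C/\theta$. This is clear for $d=2$. For $d=3$ it follows from the coarea formula, because a circle meets the cap in a set of length at most $C\theta$. The cap average is therefore at most
$$\frac C\theta\int_0^\pi\frac{d\alpha}{1+4k^2|\zeta|^2\big(\cos\alpha-|\zeta|/(2k)\big)^2}\le\frac C{k\theta}\Big(1+\frac1{|\zeta|}\Big).\tag{4.12}$$
To verify the inequality, put $\alpha_0=\arccos\min\{1,|\zeta|/(2k)\}$.

- If $|\zeta|\le k$, then $\big|\cos\alpha-|\zeta|/(2k)\big|\ge c|\alpha-\alpha_0|$, and the integral is at most $C/(k|\zeta|)$.
- If $|\zeta|>k$, then $\big|\cos\alpha-|\zeta|/(2k)\big|\ge c|\alpha-\alpha_0|^2$, and the integral is at most $C(k|\zeta|)^{-1/2}\le C/k$.

Finally, $|\widehat{\widetilde V}(\zeta)|\le C\min\{1,W|\zeta|\}\,|\widehat{1_ZV}(\zeta)|$ and $\|1_ZV\|^2\le C\Lambda Y^{d-1}$. Inserting these bounds and (4.12) into (4.11), we obtain
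$$\mathbb E\|g\|^2\le C\delta^{d-1}\Lambda\Big(\frac W{k\theta}+\tau^8\Big)\le C\delta^{d-1}\,k\tau^{-7/2}\,\tau^{15/2}.$$
This is (4.10).

Set $\gamma=\tau(k\delta^{d-1})^{1/2}$. By Markov's inequality, the probability that $\max_\pm\|g_\pm\|>C_3\gamma$ is at most $C\tau^2/C_3^2$. For large $C_3$, this is smaller than the lower bound in (4.9). We can therefore fix a line and a point $t\in[0,\Lambda]$ with $|X(t)|\le C_2\tau$ and $\|g_\pm\|\le C_3\gamma$.

The local bound on $V_\pm$ gives $\|q_\pm\|\le C(\Lambda\delta^{d-1})^{1/2}\le Ck\gamma$. Since $\|\nabla g_\pm\|^2=k^2\|g_\pm\|^2+\operatorname{Re}(q_\pm,g_\pm)$, we conclude that
$$\|g_\pm\|+k^{-1}\|\nabla g_\pm\|\le C\gamma.\tag{4.13}$$

*Step 5: The beam.* Let $J=[t-L/2,t+L/2]$ and $A=C_2\tau^{-1/2}$. Consider the two numbers
$$\frac1{2k}\int_t^{t\pm L/2}\operatorname{Im}v_+(s,y(s))\,ds .$$
They differ by $L|X(t)|/(2k)\le A/2$. If their sum is nonpositive, we work with $\mathcal N_+$ and set $\mu(s)=v_+(s,y(s))$. Otherwise we work with $\mathcal N_-$ and set $\mu(s)=\overline{v_+(s,y(s))}$. We omit the chosen sign from now on. In both cases,
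$$\frac1{2k}\int_t^{t\pm L/2}\operatorname{Im}\mu\le\frac A4 .$$
By (4.7) and $\delta/W=\tau$, we also have $|v-\mu|\le C\tau$ on the tube $\{s\in J,\ |y-y(s)|\le\delta\}$.

Define
$$E(s)=\exp\Big(A\cos\frac{\pi(s-t)}L-\frac\imath{2k}\int_t^s\mu\Big),\qquad\mathcal E^2=\delta^{d-1}\int_J|E|^2 .$$
Then $|E'|+|E''|\le C|E|/k$, so $|E|$ changes by a bounded factor over any distance $k$. In particular,
$$\gamma\,\sup_J|E|\le C\tau\mathcal E.\tag{4.14}$$
Moreover, $|E(t)|=e^A$, while $|E|\le e^{A/4}$ at the endpoints of $J$. The two end intervals of length $k$ thus carry at most the fraction $Ce^{-3A/2}\le C\tau^2$ of $\int_J|E|^2$.

Choose a cutoff $0\le\chi\le1$ supported in $J$, equal to one between the end intervals, with $|\chi'|+k|\chi''|\le C/k$. Put
$$f=\chi E\qquad\text{and}\qquad u_0=e^{\imath\xi\cdot x}f(s)\Phi .$$
Then $\|u_0\|\asymp\mathcal E$. Because $|\xi|=k$ and $\xi\cdot\nabla\Phi=0$,
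$$(\mathcal H+v)u_0=e^{\imath\xi\cdot x}\Big[(-2\imath kf'+\mu f)\Phi+2\imath(k-\xi_1)f'\Phi+(v-\mu)f\Phi-\Delta(f\Phi)\Big].$$
Each of the four terms has norm at most $C\tau\mathcal E$:

- For the first, $|-2\imath kf'+\mu f|\le2k|\chi'E|+2\pi(kA/L)|E|$, where $\chi'$ is supported in the end intervals and $kA/L=C_2\tau$.
- For the second, $|k-\xi_1|\le Ck\theta^2$.
- For the third, $|v-\mu|\le C\tau$.
- For the fourth, $|\Delta(f\Phi)|\le C(k^{-1}+\delta^{-2})|E|$ on the tube.

Next apply (4.6) with $F=\bar eu_0$. Since $|\xi-k\omega|\le2k\theta$, we have $|\nabla F|\le C\tau^{-9}|E|$ on the tube, and $F$ vanishes elsewhere. Hence $\|\mathcal Nu_0-Vu_0\|\le C\tau\mathcal E$. As $(V-v)u_0=fq$, we arrive at
$$\|(\mathcal H+\mathcal N)u_0-fq\|\le C\tau\mathcal E.\tag{4.15}$$

*Step 6: Removing the scattered wave.* Let $f_1(s,y)=f(s)\chi_1(y/\Lambda)$, where $\chi_1$ is a fixed smooth cutoff that equals one on the unit ball and vanishes outside the ball of radius two. Then $f_1q=fq$ and
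$$|f_1|+k|\nabla f_1|+|\Delta f_1|\le C\sup_J|E|.$$
Since $\mathcal Hg=q+\imath g$,
$$(\mathcal H+\mathcal N)(f_1g)-fq=\imath f_1g-2\nabla f_1\cdot\nabla g-g\Delta f_1+\mathcal N(f_1g).$$
By (4.13) and (4.14), both the right side and $f_1g$ have norm at most $C\tau\mathcal E$.

Set $u=u_0-f_1g$. For small $\tau$ we have $\|u\|\asymp\mathcal E$, and (4.15) gives $\|(\mathcal H+\mathcal N)u\|\le C\tau\|u\|$. The support of $u$ lies in the ball of radius $3\Lambda<k\tau^{-4}$. □

## 5. Robust Real Factors.

We now show that Proposition 4.3 fails in one dimension, and that its length scale $\beta^{1/4}$ cannot be increased in two. Both constructions use the following explicit form of the first Mathieu gap.

**Lemma 5.1.** *Let $n\ge1$ be an integer and $0<b\le n^2/2$. The operator $H=-\partial_t^2-n^2+b\cos2nt$ on $(0,\pi)$, with Dirichlet conditions, has no eigenvalue in $[-b/8,b/8]$.*

*Proof.* We use the basis $\sin jt$ and the identity
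$$2\cos2nt\,\sin jt=\sin(j+2n)t+\sin(j-2n)t.$$
The compression of $H$ to the modes $1\le j<2n$ couples $j=n+l$ only to $j=n-l$. Its eigenvalues are
$$-\frac b2\qquad\text{and}\qquad l^2\pm\sqrt{4n^2l^2+b^2/4},\quad0<l<n.$$
Since $l^2$ is at most half the square root, all of them have modulus at least $b/4$.

The compression to the modes $j\ge2n$ is bounded below by $3n^2-b$, and the off-diagonal block has norm $b/2$. For $|\lambda|\le b/8$, eliminating these modes from $H-\lambda$ changes the first block by at most
$$\frac{b^2/4}{3n^2-9b/8}<\frac b8.$$
Hence $H-\lambda$ is invertible. □

**Proposition 5.2.** *Let Assumption 3.1 hold with $\Gamma_3=\partial\Omega$, and let $\kappa^4\beta\ge1$. There is $c_0>0$ for which the following statements hold.*

*(a) If $\Omega=(0,\pi)$ and $\kappa\sqrt\beta\le c_0$, there is a real matching factor whose correction couples only basis functions with overlapping supports and for which $\frac12\le\sigma_j\le C$.*

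*(b) Let $\Omega=\{x\in\mathbb R^2:1<|x|<1+\pi\}$, let $\kappa^{-1}\le r\le\beta^{1/4}$, and suppose that $\kappa\sqrt\beta\le c_0r\beta^{-1/4}$. There is a real matching factor of range $r$ with*
$$\tfrac12\le\sigma_j\le C\big(\beta^{1/4}/r\big)^2,\qquad j=1,\dots,m.$$
*In particular, the range $r=\beta^{1/4}$ gives a robust family for $\kappa^{-4}\le\beta\le c_0^2\kappa^{-2}$.*

*Proof.* Put $\vartheta=1$ in case (a) and $\vartheta=r\beta^{-1/4}$ in case (b). The hypotheses give $\varepsilon\le\kappa^2$ and $\kappa\le c_0\vartheta\varepsilon$, and thus $\kappa\ge1/c_0$. Let $n$ be an integer nearest to $\kappa$. For small $c_0$, we have $|n^2-\kappa^2|\le2\kappa$, and Lemma 5.1 applies with $b=\varepsilon/4$.

We first construct a real operator $\mathcal N$ with $\|\mathcal N\|\le\varepsilon$ such that $\mathcal T=-\Delta-\kappa^2+\mathcal N$ satisfies
$$\|\mathcal Tu\|\ge c\vartheta\varepsilon\|u\|\qquad\forall\,u\in H^2(\Omega)\cap H_0^1(\Omega).\tag{5.1}$$
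In case (a), let $\mathcal N$ be multiplication by $\frac\varepsilon4\cos2nx$. Lemma 5.1 gives $\|\mathcal Tu\|\ge(\varepsilon/32-2\kappa)\|u\|$, which implies (5.1).

In case (b), use polar coordinates $(\varrho,\alpha)$ and define
$$\mathcal Nu=\frac\varepsilon4\cos\big(2n(\varrho-1)\big)\,u+\frac\varepsilon8\int_0^{r/10}\frac{u(\varrho,\alpha+t)-u(\varrho,\alpha-t)}t\,dt .\tag{5.2}$$
On the angular mode $e^{\imath l\alpha}$, the second term is multiplication by $\frac{\imath\varepsilon}4\operatorname{Si}(lr/10)$, where $\operatorname{Si}$ is the sine integral. Recall that $\frac12\min\{1,|x|\}\le|\operatorname{Si}(x)|\le2$. In particular, $\|\mathcal N\|\le\varepsilon$.

After the unitary substitution $u\mapsto\varrho^{1/2}u$, the operator $\mathcal T$ acts on mode $l$ as
$$\Big(H+n^2-\kappa^2+\frac{l^2-1/4}{\varrho^2}\Big)+\frac{\imath\varepsilon}4\operatorname{Si}(lr/10),$$
with $H$ taken in the variable $\varrho-1$. This is a self-adjoint operator plus an imaginary constant, so a lower bound for either part is a lower bound for the sum. If $l^2\le\varepsilon/128$, the self-adjoint part has no spectrum within
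$$\frac\varepsilon{32}-\frac\varepsilon{128}-2\kappa-\frac14\ge\frac\varepsilon{64}$$
of zero. If $l^2>\varepsilon/128$, the imaginary constant has modulus at least $c\varepsilon\min\{1,r\sqrt\varepsilon\}=c\vartheta\varepsilon$. This proves (5.1).

Let $\mathbf N$ be the Galerkin matrix of $\mathcal N$. It is real and satisfies (1.1). In case (b), its range is at most $(1+\pi)r/10+2h\le r$.

It remains to bound $s_1$ from below. Let $u_h\in U_h$ satisfy $\|u_h\|=1$ and $\|Q_hu_h\|\le\varepsilon$. Then $f_h=(K_h+2\kappa^2)u_h$ has norm at most $4\kappa^2$. Let $u\in H_0^1(\Omega)$ solve $(-\Delta+\kappa^2)u=f_h$, so that $R_hu=u_h$. The energy estimate and elliptic regularity give
$$\kappa^2\|u\|+\kappa\|u\|_{H^1}+\|u\|_{H^2}\le C\kappa^2 .$$
The integral operator in (5.2) commutes with polar derivatives. In both cases, therefore, $(\mathcal N-2\kappa^2)u$ belongs to $H^2\cap H_0^1$ and has $H^2$ norm at most $C\kappa^4$. Since $\mathcal Tu=f_h+(\mathcal N-2\kappa^2)u$, we obtain $\|(I-P_h)\mathcal Tu\|\le Ch^2\kappa^4\le C$. Combining this with (3.1) and (5.1) yields
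$$c\vartheta\varepsilon(1-C/\kappa)\le\|\mathcal Tu\|\le\|Q_hu_h\|+C\kappa .$$
For small $c_0$ it follows that $s_1\ge c\vartheta\varepsilon$. Thus $\mathbf Q$ is invertible, and (4.2) completes the proof. □

**Remark 5.3** (Origin of the Scale $\beta^{1/4}$). The skew-symmetric term in (5.2) acts as an imaginary shift whose sign is that of the angular momentum. It is weak for $|l|\ll1/r$. The cosine term reflects nearly radial waves, namely those with $|l|\le c\beta^{-1/4}$. Together the two mechanisms cover all waves once $r$ reaches the order $\beta^{1/4}$, independently of the wavenumber.

## 6. Conclusions.

For $\kappa^{-4}\ll\beta\ll\kappa^{-2}$ and resolved meshes in two or three dimensions, no real correction of comparable norm and of range $o(\beta^{1/4})$ can replace the imaginary shift of [2, 5]. The threshold is attained on an annulus, and the obstruction disappears on an interval. For real constant stencils we have determined the optimal condition number up to constants.

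Several questions remain. Below the threshold, the exponent $1/5$ in Proposition 4.3 and the exponent $2$ in Proposition 5.2 do not match. We do not know whether the range $\beta^{1/4}$ suffices on every planar domain or in three dimensions. Our lower bounds do not cover spatially varying real factors that are far from $\mathbf K$. Finally, the results are asymptotic bounds on eigenvalues, and they do not by themselves give lower bounds on Krylov iteration counts.
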